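\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\T}{{\sf T}}
\newcommand{\Df}{D\hspace{-1pt}f}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^{n-1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\mo}{\mu^{\circ}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\DeclareMathOperator{\dist}{dist}

\title{Maximal Lyapunov exponents and their polynomial bounds\\ near the escape energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask what happens to the maximal Lyapunov exponent in a potential well, and to its upper bounds by polynomial auxiliary functions, as the energy rises to the escape energy. For the H\'enon--Heiles well we prove that the exponent jumps: it is less than $5/8$ at every energy below $1/6$, and it equals $1$ at energy $1/6$. Auxiliary functions of fixed degree miss this jump. At energy $1/6-\delta$, the least degree that verifies a given bound $B\in[5/8,1)$ is $\delta^{-\max\{1/4,\,1-B\}+o(1)}$. This is a case of a result for polynomial wells with two or more degrees of freedom whose exits are nondegenerate saddles of index one. If $\lambda$ is the largest saddle exponent, and $B<\lambda$ exceeds the exponents of all ergodic measures other than the saddles, then degree $\delta^{-\max\{1/4,\,1-B/\lambda\}+o(1)}$ suffices. It is also necessary when a most unstable saddle has a straight-line homoclinic orbit. We also give a modified convex problem, with the flow direction as an extra variable, in which one polynomial verifies such a bound at all energies below escape.
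\end{abstract}

\section{Introduction}
\label{sec: intro}

The largest Lyapunov exponent (LE) among the trajectories in a set measures the strongest instability that the dynamics can sustain there. In a Hamiltonian system the natural sets are cut out by the energy, so the maximal LE is a function of energy. The present work concerns this function near the energy at which trajectories can first leave a potential well, and the cost of bounding it there by convex optimization.

Consider a polynomial ODE on $\R^n$ and its linearization,
\beq
\label{eq: ODE}
\dot x=f(x),\qquad \dot y=\Df(x)\,y .
\eeq
The maximal LE of a compact invariant set $\cB$ is the supremum of $\limsup_{t\to\infty}\frac1t\log|y(t)|$ over $x(0)\in\cB$ and $y(0)\ne0$. The direction $z=y/|y|$ and the length of $y$ obey
\beq
\label{eq: z}
\dot z=\ell(x,z):=\Df(x)z-\Phi(x,z)z,\qquad \ddt\log|y|=\Phi(x,z):=z^\T\Df(x)z .
\eeq
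A number $B$ is therefore an upper bound on the maximal LE if some \emph{auxiliary function} $V(x,z)$ satisfies
\beq
\label{eq: aux}
\Phi+f\cdot\nabla_xV+\ell\cdot\nabla_zV\le B\quad\text{on }\cB\times\Sn ,
\eeq
since this says that $\log|y|+V(x,y/|y|)$ grows at rate at most $B$. We then say that $V$ \emph{verifies} $B$ on $\cB$. Oeri and Goluskin~\cite{OG} showed that every number above the maximal LE is verified by a polynomial, and they computed such polynomials using sum-of-squares (SOS) programs. Parker and Goluskin~\cite{PG} extended the method to sums of LEs.

The Hamiltonian example in~\cite{OG} is the H\'enon--Heiles system~\cite{HH}, whose well has three saddles at the escape energy $1/6$. Each saddle has leading LE equal to $1$. To exclude them the energy was cut off at $1/7$, and polynomials of degree~8 gave the bound $0.23081$, which agrees with the LE of a periodic orbit. What happens as the cutoff is raised to $1/6$? Some trajectories then spend nearly all their time beside a saddle, so one might expect the maximal LE to rise to $1$. It does not. Writing $\mu_E^*$ for the maximal LE in the well at energies up to $E$, we prove in Proposition~\ref{prop: HH} that
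\beq
\label{eq: jump}
\mu^*_E\le\sqrt{7/18}<5/8\quad\text{for all }0\le E<1/6,\qquad\qquad \mu^*_{1/6}=1 .
\eeq

Our main result, Proposition~\ref{prop: degree}, determines how large a degree is needed to see such a jump. For the H\'enon--Heiles system it has the following consequence. Let $B_d(E)$ be the infimum of the bounds verified at energies up to $E$ by polynomials of degree at most $d$. If $d=\lfloor\delta^{-k}\rfloor$, then
\beq
\label{eq: transition}
\lim_{\delta\to0}B_d(1/6-\delta)=
\begin{cases}1,&0<k<1/4,\\ 1-k,&1/4<k\le3/8.\end{cases}
\eeq
In the limit, therefore, polynomials do no better than $V=0$ until their degree reaches about $\delta^{-1/4}$, at which point the bound drops abruptly to $3/4$. The upper estimate on the degree holds for polynomial wells whose exits are nondegenerate saddles of index one. The matching lower estimate assumes also a straight-line homoclinic orbit. The growth of the degree can be avoided by a different convex formulation, given in Proposition~\ref{prop: uniform}, in which the saddles contribute the exponent zero.

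Some of the underlying dynamics is classical. With one degree of freedom a jump is elementary, since periodic orbits have zero LEs. Exponents can likewise be lost along sequences of invariant measures of surface maps, as analyzed in~\cite{BCS}. With two degrees of freedom, passage near a saddle acts on a cross-section as a logarithmic twist~\cite{Lerman,MHO}, and the straight-line H\'enon--Heiles orbits change stability infinitely often while their stability traces stay bounded~\cite{CPR,FMB}. Those results concern particular orbits or their neighborhoods, and numerical studies of the energy dependence such as~\cite{SM} concern typical orbits, whereas \eqref{eq: jump} covers every orbit. Bounds from the pointwise growth of a fixed norm, such as the Hessian bounds of~\cite{Das}, also cover every orbit, but by continuity they cannot stay below the saddle exponent up to the escape energy. As for degrees, no estimates are given in~\cite{OG}. Degree lower bounds are known for Lyapunov functions~\cite{ZZG}, and the use of extremal polynomial inequalities to prove them for positivity certificates goes back to Stengle~\cite{Stengle}. We know of no earlier estimate of the degree needed in \eqref{eq: aux} near a critical energy.

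We borrow two ideas from the theory of flows with equilibria. One is to retain the flow direction as a variable at an equilibrium, as in the extended linear Poincar\'e flow of Li, Gan and Wen~\cite{LGW}, which builds on work of Liao. The other is to weight tangent vectors by powers of the flow speed, as in~\cite{BdL}. The transverse linearized flow near a Hamiltonian saddle was studied in~\cite{GRS}, with attention to its rotation.

Section~\ref{sec: wells} describes the tangent dynamics in a well and derives bounds that are uniform in the energy. Section~\ref{sec: degree} estimates the degree needed in \eqref{eq: aux}. Section~\ref{sec: HH} treats the H\'enon--Heiles system, and Section~\ref{sec: con} offers conclusions. One approximation argument is deferred to the appendix. No proof relies on numerical computation.

\section{Maximal LEs in a potential well}
\label{sec: wells}

Section~\ref{sec: setting} states our assumptions and the known results that we use. Section~\ref{sec: blocks} splits the tangent dynamics into three blocks in a way that extends to the saddles. Section~\ref{sec: uniform} uses the middle block to bound LEs at all energies below escape.

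\subsection{Wells and time averages}
\label{sec: setting}

Let $x=(q,p)\in\R^m\times\R^m$ with $m\ge2$ and $n=2m$. For a polynomial potential $U$, let
\[
H=\tfrac12|p|^2+U(q),\qquad f=J\nabla H=(p,-\nabla U),\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\]
By a \emph{well} with escape energy $E_*$ we mean a bounded component $\Omega$ of $\{U<E_*\}$ with the following properties. The boundary $\partial\Omega$ contains at least one critical point of $U$. Each such point $\bar q_j$ is nondegenerate, and its Hessian has exactly one negative eigenvalue $-\lambda_j^2$. Finally, each $\bar q_j$ is an exit, meaning that the corresponding unit eigenvector $e_j$ can be chosen so that $(q-\bar q_j)\cdot e_j>0$ for all $q\in\Omega$ near $\bar q_j$. We call the equilibria $\bar x_j=(\bar q_j,0)$ the \emph{saddles}. They form a finite set $\cS$, and we let $\lambda=\max_j\lambda_j$, where $\lambda_j>0$.

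For $E\le E_*$, the sets
\[
\cB_E=\{(q,p)~:~q\in\overline\Omega,~H\le E\}
\]
are compact and invariant. We write $\mu^*_E$ for their maximal LEs and abbreviate $\cB_*=\cB_{E_*}$. At a saddle let $A_j=\Df(\bar x_j)$ and $Q_j(v)=v^\T D^2H(\bar x_j)v$. The matrix $A_j$ has eigenvectors $(e_j,\pm\lambda_je_j)$ with eigenvalues $\pm\lambda_j$. The form $Q_j$ is conserved by $e^{tA_j}$ and is positive definite on the invariant \emph{center subspace} $e_j^\perp\times e_j^\perp$, so $e^{tA_j}$ is bounded there.

We use the following duality several times. If $\mathcal K$ is a compact invariant set of a polynomial vector field $F$, and $\Psi$ is continuous, then
\beq
\label{eq: duality}
\sup_{\mathcal K}\,\limsup_{T\to\infty}\frac1T\int_0^T\Psi\,\mathrm dt
=\max_{\nu\text{ ergodic}}\int\Psi\,\mathrm d\nu
=\inf_{V\text{ polynomial}}\,\max_{\mathcal K}\,(\Psi+F\cdot\nabla V),
\eeq
where the supremum is over trajectories in $\mathcal K$ and the measures are probability measures on $\mathcal K$. See~\cite{Jenkinson,TGD} and~\cite[section 2.1]{OG}; polynomials suffice because they are dense in $C^1$.

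Let $\mu(\nu)$ denote the leading LE of an ergodic measure $\nu$ on $\cB_*$. It is nonnegative because the LE spectrum of a Hamiltonian system is symmetric about zero. Applying \eqref{eq: duality} to the $(x,z)$ dynamics shows that $\mu^*_E$ is the maximum of $\mu(\nu)$ over ergodic measures on $\cB_E$. We define
\beq
\label{eq: mo}
\mo=\sup\{\mu(\nu)~:~\nu\text{ ergodic on }\cB_*,~\nu(\cS)=0\},
\eeq
so that
\beq
\label{eq: mo bounds}
\mu^*_E\le\mo\quad\text{for }E<E_*,\qquad \mu^*_{E_*}=\max\{\lambda,\mo\}.
\eeq
The maximal LE jumps at $E_*$ whenever $\mo<\lambda$.

\subsection{Splitting the tangent dynamics}
\label{sec: blocks}

We adjoin to $x$ a unit vector $u$ parallel to the flow. Let
\beq
\label{eq: X}
\cX=\left\{(x,u)\in\cB_*\times\Sn~:~f(x)\in\R u,\ \text{ and }\ Q_j(A_j^{-1}u)\le0\text{ if }x=\bar x_j\right\}.
\eeq
The last condition records that saddles are approached only from energies at most $E_*$. Indeed, if $\bar x_j+v\in\cB_*$, then $Q_j(v)\le O(|v|^3)$ and $f(\bar x_j+v)=A_jv+O(|v|^2)$. Limits of flow directions therefore satisfy the condition, and $\cX$ is compact. The set $\cX$ is invariant under $\dot x=f(x)$, $\dot u=\ell(x,u)$ because $f(x(t))$ solves the linearized equation, and because $e^{tA_j}$ conserves $Q_j$ and commutes with $A_j^{-1}$.

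The linearized flow is symplectic, so over $\cX$ it preserves the nested subspaces $\R u\subset(Ju)^\perp\subset\R^n$. Away from equilibria, $(Ju)^\perp$ is the tangent space of the energy surface. Define the orthogonal projections and matrices
\[
\Pi_1=uu^\T,\qquad \Pi_3=Ju(Ju)^\T,\qquad \Pi_2=I-\Pi_1-\Pi_3,\qquad M_{ik}=(\dot\Pi_i+\Pi_i\Df)\Pi_k ,
\]
all of which are polynomial in $(x,u)$. Invariance of the nested subspaces means that $M_{ik}=0$ on $\cX$ when $k<i$, so the components $y_i=\Pi_iy$ obey the triangular system
\beq
\label{eq: triangular}
\dot y_i=\textstyle\sum_{k\ge i}M_{ik}\,y_k .
\eeq
By the $i$th \emph{block} we mean the equation $\dot w=M_{ii}w$ with $w$ in the range of $\Pi_i$. Its solution is $\Pi_iy(t)$, where $y(0)=w(0)$. Since $\Pi_i\dot\Pi_i\Pi_i=0$, it satisfies $w\cdot\dot w=w^\T\Df\,w$. Also $\Phi(x,Ju)=-\Phi(x,u)$ because $\Df=JD^2H$. The first and third blocks thus have instantaneous growth rates $\phi$ and $-\phi$, where
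\[
\phi=\Phi(x,u),\qquad\text{and}\qquad \phi=\ddt\log|f|\quad\text{wherever }f\neq0 .
\]
For an ergodic measure $\hat\nu$ on $\cX$, let $\mu_\perp(\hat\nu)$ be the leading exponent of the second block.

\begin{prop}
\label{prop: blocks}
Let $\nu$ be an ergodic measure on $\cB_*$. Call an ergodic measure $\hat\nu$ on $\cX$ a lift if it projects to $\nu$.
\begin{enumerate}
\item If $\nu$ is the point mass at $\bar x_j$, then every lift has $\mu_\perp(\hat\nu)=0$ and $|\int\phi\,\mathrm d\hat\nu|=\lambda_j$.
\item If $\nu(\cS)=0$, then every lift has $\mu_\perp(\hat\nu)\le\mu(\nu)$ and $|\int\phi\,\mathrm d\hat\nu|\le\mu(\nu)$, and some lift has $\mu_\perp(\hat\nu)=\mu(\nu)$.
\end{enumerate}
\end{prop}

\begin{proof}
At a saddle, the condition in \eqref{eq: X} excludes $u$ from the center subspace. Hence $u(t)$ converges to the unstable direction as $t\to\infty$ or to the stable direction as $t\to-\infty$. By Poincar\'e recurrence, $\hat\nu$ is a point mass with $u$ in one of these two directions. Then $\phi=\pm\lambda_j$, and the range of $\Pi_2$ is the center subspace, on which the linearized flow is bounded in both time directions. This proves the first part.

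In the second part, the first inequality holds because $|\Pi_2y|\le|y|$. The second holds because $\int\phi\,\mathrm d\hat\nu$ belongs to the LE spectrum of $\nu$, which is symmetric. It remains to find a lift giving equality.

If $\nu$ is not a point mass, lift it by $u=f/|f|$. Then $\phi=\ddt\log|f|$ has mean zero by recurrence and the ergodic theorem. The leading exponent of a bounded block triangular system over an ergodic measure is the largest of the leading exponents of its diagonal blocks~\cite{FK}, so $\mu(\nu)=\max\{0,\mu_\perp\}$. The second block preserves the symplectic form on the $J$-invariant range of $\Pi_2$, so $\mu_\perp\ge0$, and equality follows.

If $\nu$ is a point mass at an equilibrium outside $\cS$, then $\R^n$ is the orthogonal sum of $m\ge2$ invariant planes $\R e\times\R e$, where $e$ runs over eigenvectors of $D^2U$. Fix a plane that carries the leading LE, and take a lift with $u$ confined to a different plane. The first plane then lies in the range of $\Pi_2$, so again $\mu_\perp=\mu(\nu)$.
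\end{proof}

\subsection{Bounds that are uniform in the energy}
\label{sec: uniform}

For $z$ in the range of $\Pi_2$, the terms $\dot\Pi_3z$ and $\Pi_3\Df z$ cancel, which leaves $M_{22}z=\Df z-(u^\T\Df z+z^\T\Df u)u$. Unit vectors in the second block therefore evolve by
\beq
\label{eq: transverse}
\dot z=\ell_\perp(x,u,z):=\ell(x,z)-\big[u^\T\Df(x)z+z^\T\Df(x)u\big]u
\eeq
on the compact invariant set
\[
\cY=\{(x,u,z)\in\cX\times\Sn~:~z\cdot u=z\cdot Ju=0\}.
\]
The growth rate is still $\Phi(x,z)$, so \eqref{eq: duality} yields a convex problem.

\begin{prop}
\label{prop: uniform}
Let $\Omega$ be a well.
\begin{enumerate}
\item For every $E<E_*$,
\beq
\label{eq: uniform}
\mu^*_E\le\mo=\inf_{V\in\R[x,u,z]}\,\max_{\cY}\,\big[\Phi(x,z)+f\cdot\nabla_xV+\ell(x,u)\cdot\nabla_uV+\ell_\perp\cdot\nabla_zV\big].
\eeq
\item The supremum in \eqref{eq: mo} is attained. In particular, if $\mu(\nu)<\lambda$ for each ergodic $\nu$ with $\nu(\cS)=0$, then $\mo<\lambda$, and $\mu^*_E$ is discontinuous at $E_*$.
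\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{eq: duality}, the infimum equals the mean of $\Phi$ for some ergodic measure on $\cY$. Let $\hat\nu$ and $\nu$ be its projections to $\cX$ and $\cB_*$. The mean is at most $\mu_\perp(\hat\nu)$, which is at most $\mo$ by Proposition~\ref{prop: blocks}. Conversely, that proposition shows that each number in the supremum \eqref{eq: mo} is the time average of $\Phi$ along some trajectory in $\cY$. This proves \eqref{eq: uniform}, and it shows that $\mu_\perp(\hat\nu)=\mo$. If $\mo>0$, then Proposition~\ref{prop: blocks} gives $\nu(\cS)=0$ and $\mu(\nu)\ge\mo$. If $\mo=0$, then every measure in \eqref{eq: mo} attains the supremum.
\end{proof}

\begin{remark}
The norm $(\lambda^2|y_q|^2+|y_p|^2)^{1/2}$ of $y=(y_q,y_p)$ has logarithmic growth rate at most $\|\lambda^2I-D^2U\|/(2\lambda)$. The second part of Proposition~\ref{prop: uniform} thus gives a jump in any well where the eigenvalues of $D^2U$ lie strictly between $-\lambda^2$ and $3\lambda^2$ at all points of $\overline\Omega$ other than the $\bar q_j$.
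\end{remark}

\section{Degrees of auxiliary functions}
\label{sec: degree}

We return to the original formulation \eqref{eq: aux}. Let $d(B,\delta)$ be the least total degree of a polynomial $V(x,z)$ that verifies $B$ on $\cB_{E_*-\delta}$, and let it be infinite if there is none. We say that a well \emph{has an axis} if, for some saddle with $\lambda_j=\lambda$, there is a segment $\{\bar q_j+\xi e_j:0<\xi<b\}\subset\Omega$ along which $\nabla U$ is parallel to $e_j$, and whose far end is a point of $\partial\Omega$ where $\nabla U\ne0$. Motion along this segment at energy $E_*$ is a straight-line homoclinic orbit.

\begin{prop}
\label{prop: degree}
Let $\Omega$ be a well, let $0\le B<\lambda$, and let $\kappa=\max\{1/4,\,1-B/\lambda\}$.
\begin{enumerate}
\item If the well has an axis, then there is $c>0$ such that $d(B,\delta)\ge c\,\delta^{-\kappa}/\log(1/\delta)$ for all small $\delta$.
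\item If $B>\mo$ and $\varepsilon>0$, then $d(B,\delta)\le\delta^{-\kappa-\varepsilon}$ for all small $\delta$.
\end{enumerate}
When both hypotheses hold, $d(B,\delta)=\delta^{-\kappa+o(1)}$ as $\delta\to0$.
\end{prop}

The SOS constraints of~\cite{OG} imply \eqref{eq: aux}, so the first part applies to those programs whatever multipliers are used. Sections~\ref{sec: lower} and~\ref{sec: upper} prove the two parts. Throughout, $\delta$ is small and $L=\log(1/\delta)$. Positive constants $c,C$ may change from line to line, and they never depend on $\delta$ or on the polynomial under consideration.

\subsection{Lower bounds on the degree}
\label{sec: lower}

The points $(q,p)=(\bar q_j+\xi e_j,\eta e_j)$ form an invariant plane with Hamiltonian $\frac12\eta^2+U_0(\xi)$, where $U_0(\xi)=U(\bar q_j+\xi e_j)-E_*$. Here $U_0=-\frac12\lambda^2\xi^2+O(\xi^3)$, $U_0<0$ on $(0,b)$, $U_0(b)=0$, and $U_0'(b)>0$. Suppose that $V$ has degree at most $d$, where $d\ge1$, and that it verifies $B$ on $\cB_{E_*-\delta}$. Restricting $x$ and $z$ to the plane gives a polynomial $V(\xi,\eta,z)$, with $z\in\mathbb S^1$, that satisfies \eqref{eq: aux} for the planar system. By averaging over $z\mapsto-z$ we may take it to be even in~$z$.

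For some $h_0>0$ and all $0<h\le h_0$, the points with $0<\xi<b$ and planar energy $-h$ form a single periodic orbit $\gamma_h$. Its period has the classical expansion $T(h)=T_1(h)\log(1/h)+T_2(h)$, where $T_1$ and $T_2$ are smooth up to $h=0$ and $T_1(0)=1/\lambda$; see, e.g.,~\cite{BF}. Let $x_h=(b_h,0)$ be the turning point near $(b,0)$. The linearized flow over one period fixes $f(x_h)=(0,-U_0'(b_h))$. Differentiating the periodicity condition with respect to $h$ shows that it is the shear
\beq
\label{eq: shear}
(y_\xi,y_\eta)\mapsto(y_\xi,\,y_\eta+\tau y_\xi),\qquad \tau=-U_0'(b_h)^2\,T'(h).
\eeq
After decreasing $h_0$ we have $c/h\le\tau\le C/h$ and $T(h)\le\lambda^{-1}\log(1/h)+C$.

We use two standard inequalities~\cite{BE}. By Bernstein's inequality, a real trigonometric polynomial of degree $d$ has derivative at most $d$ times its oscillation, meaning its maximum minus its minimum. By Markov's inequality, a polynomial $Z$ of degree $d$ on $[0,\xi_0]$ has $\max|Z'|\le2d^2\max|Z|/\xi_0$. Nothing is assumed about the coefficients of $V$, so we first show that \eqref{eq: aux} itself limits the oscillation of $V$ at each energy.

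\begin{prop}
\label{prop: osc}
If $d\le1/\delta$ and $\delta\le h\le h_0$, then the oscillation of $V$ on $\gamma_h\times\mathbb S^1$ is at most $C(1+dh)L$.
\end{prop}

\begin{proof}
Let $v(\alpha)=V(x_h,(\sin\alpha,\cos\alpha))$, with $\alpha$ taken modulo $\pi$, and let $\omega$ be its oscillation. Follow the orbit for $N=\lceil8d/\tau\rceil$ periods, so that $N\le C(1+dh)$ and $8d\le N\tau\le C/\delta$. A direction $\alpha$ is carried to $\alpha'$, where $\cot\alpha'=\cot\alpha+N\tau$. Lengths shrink by a factor of at most $1+N\tau$, so integrating \eqref{eq: aux} gives
\[
v(\alpha')-v(\alpha)\le\Delta:=BNT(h)+\log(1+N\tau)\le C(1+dh)L .
\]
Let $I$ be the arc around $\alpha=0$ on which $|\cot\alpha|\ge N\tau/2$. Its length is at most $4/(N\tau)\le1/(2d)$, so Bernstein's inequality bounds the oscillation of $v$ on $I$ by $\omega/2$. Every direction outside $I$ has both its image and its preimage in $I$. Hence $\max v\le\max_Iv+\Delta$ and $\min v\ge\min_Iv-\Delta$. It follows that $\omega\le\omega/2+2\Delta$, so $\omega\le4\Delta$.

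Each point of $\gamma_h\times\mathbb S^1$ reaches $\{x_h\}\times\mathbb S^1$ within time $T(h)\le CL$, both forward and backward. Since $\dot V\le B-\Phi\le C$, the value of $V$ at that point lies between $\min v-CL$ and $\max v+CL$.
\end{proof}

There are now two obstructions. The shear forces $V$ to vary rapidly in $z$, and the saddle forces it to vary rapidly in $x$.

\begin{proof}[Proof of Proposition~\ref{prop: degree}, part 1]
We first show that $d\ge c\,\delta^{-(1-B/\lambda)}/L$, for which we may assume $d\le1/\delta$. Take $h=\delta$, let $v$ be as above, and choose $\alpha\in(0,\pi/2)$ with
\[
\sin\alpha=e^{BT(\delta)+1}/\tau\le C\delta^{1-B/\lambda}.
\]
Over one period, \eqref{eq: shear} carries the unit vector with angle $\alpha$ to a vector with length at least $e^{BT(\delta)+1}$ and angle $\alpha'\in(0,\alpha)$. Integrating \eqref{eq: aux} gives $v(\alpha)-v(\alpha')\ge1$. Bernstein's inequality and Proposition~\ref{prop: osc} then give $1\le CdL\,\delta^{1-B/\lambda}$, as claimed.

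We next show that $d\ge c\,\delta^{-1/4}/\sqrt L$, for which we may assume $d\le\delta^{-1/4}$. Let $z_+$ be the unit vector along the unstable direction $(1,\lambda)$, and define the polynomial
\[
Y(\xi)=V(\xi,\lambda\xi/2,z_+)-V(\xi,-\lambda\xi/2,z_+).
\]
It has degree at most $d$, and $Y(0)=0$. The two points $(\xi,\pm\lambda\xi/2)$ lie on the same orbit $\gamma_h$, with $h=\frac38\lambda^2\xi^2+O(\xi^3)$. For a small fixed $\xi_0$ and for $\xi_1=2\sqrt\delta/\lambda$, Proposition~\ref{prop: osc} therefore gives
\beq
\label{eq: Y}
|Y(\xi)|\le C(1+d\xi^2)L\quad\text{on }[\xi_1,\xi_0].
\eeq

Consider the trajectory starting at $(\xi_1,-\lambda\xi_1/2)$. After rescaling by $\xi_1$, its equation is an $O(\xi_1)$ perturbation of $\ddot\xi=\lambda^2\xi$. By this and reversibility, it reaches $(\xi_1,\lambda\xi_1/2)$ at time $t_1=\lambda^{-1}\log3+O(\xi_1)$, and it carries $z_+$ to $e^{\lambda t_1}z_++O(\xi_1)$. Replacing the final direction by $z_+$ changes $V$ by at most $CdL\xi_1$, again by Bernstein's inequality and Proposition~\ref{prop: osc}. This error tends to zero with $\delta$, so integrating \eqref{eq: aux} gives
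\[
Y(\xi_1)\le-(\lambda-B)t_1+o(1)\le-c .
\]
Now let $Z(\xi)=(1-\xi/\xi_0)^d\,Y(\xi)$, which has degree at most $2d$. By \eqref{eq: Y} we have $|Z|\le CL$ on $[\xi_1,\xi_0]$. Also $Z(0)=0$, and $|Z(\xi_1)|\ge c$ because $d\xi_1\to0$. Markov's inequality gives
\[
\max_{[0,\xi_1]}|Z|\le\frac{8d^2\xi_1}{\xi_0}\max_{[0,\xi_0]}|Z| .
\]
If $8d^2\xi_1\ge\xi_0$, then $d\ge c\,\delta^{-1/4}$. Otherwise the right-hand maximum is attained in $[\xi_1,\xi_0]$, so $c\le Cd^2\xi_1L$. The claim holds in either case, and the two claims together prove part~1.
\end{proof}

\subsection{Upper bounds on the degree}
\label{sec: upper}

We construct a smooth auxiliary function by weighting the three blocks of \eqref{eq: triangular}. The weights do two things. They make the coupling between blocks small, and they cancel a fraction $\theta$ of the growth rates $\pm\phi$. Cancelling all of that growth would require unnecessarily high degree, so we take $\theta$ only as large as the bound $B$ demands.

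\begin{proof}[Proof of Proposition~\ref{prop: degree}, part 2]
Fix $\theta\in(1-B/\lambda,1)$, and define $\beta>0$ by $B-3\beta=\max\{\mo,(1-\theta)\lambda\}$. Over $\cX$ consider the system
\beq
\label{eq: N}
\dot w=M_\theta w,\qquad M_\theta=M_{11}+M_{22}+M_{33}+\theta\phi\,(\Pi_3-\Pi_1).
\eeq
It is the direct sum of the second block and two one-dimensional systems with growth rates $\pm(1-\theta)\phi$. By Proposition~\ref{prop: blocks}, its exponents over every ergodic measure on $\cX$ are at most $B-3\beta$. Applying \eqref{eq: duality} to its projection onto $\cX\times\Sn$ gives a polynomial $V_1$ such that
\beq
\label{eq: Gamma}
\Gamma(x,u,w)=\log|w|+V_1(x,u,w/|w|)
\eeq
grows at rate at most $B-2\beta$ along \eqref{eq: N}. This function does not depend on $\delta$.

Choose $E_1<E_2<E_*$ so that $U$ has no critical value in $[E_1,E_*)$, and let $\cZ=\cB_*\cap\{H\ge E_1\}$. On $\cZ$ the speed $|f|$ is comparable to $\dist(x,\cS)$. We need a polynomial with the same property. For $x\in\cB_*$ near $\bar x_j$, the inequality $Q_j(x-\bar x_j)\le C|x-\bar x_j|^3$ and the exit condition give $(q-\bar q_j)\cdot e_j\ge c|x-\bar x_j|$. Hence, for large $C_0$,
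\[
\sum_j\big[(q-\bar q_j)\cdot e_j\big]\prod_{i\ne j}|x-\bar x_i|^2+C_0\prod_j|x-\bar x_j|^2
\]
lies between two positive multiples of $\dist(x,\cS)$ on $\cB_*$. A suitable multiple $s(x)$ of this polynomial satisfies
\beq
\label{eq: s}
|f|\le s/2\ \text{ on }\cB_*,\qquad |f|\ge c_1s\ \text{ on }\cZ,\qquad s\ge\rho:=c_2\sqrt\delta\ \text{ on }\cB_{E_*-\delta},
\eeq
with constants $c_1,c_2>0$. The last inequality holds because $E_*-H\le C\dist(x,\cS)^2$.

On $\cZ\cap\cB_{E_*-\delta}$ let $u=f/|f|$. For a constant $K\ge1$ define
\beq
\label{eq: weights}
W=K\left(\frac{|f|}{c_1\rho}\right)^{\theta}\ge K,\qquad P=W^{-1}\Pi_1+\Pi_2+W\Pi_3 .
\eeq
Since $\dot W=\theta\phi W$, it follows from \eqref{eq: triangular} that $w=Py$ obeys
\[
\dot w=M_\theta w+\textstyle\sum_{i<k}W^{i-k}M_{ik}\,w .
\]
The sum has norm at most $C|w|/K$, while $|\nabla_w\Gamma|\le C/|w|$. We can thus fix $K$, independently of $\delta$, so that $\Gamma(x,u,Py)$ grows at rate at most $B-\beta$. Because $\Gamma(x,u,Py)=\log|y|+\Gamma(x,u,Pz)$, the function $\Gamma(x,u,Pz)$ verifies $B-\beta$ on $\cZ\cap\cB_{E_*-\delta}$.

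By \eqref{eq: duality} and \eqref{eq: mo bounds}, a fixed polynomial $V_0$ verifies $B-\beta$ on $\cB_{E_2}$. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ below $E_1$, and equal to $1$ above $E_2$. Since $H$ is conserved,
\beq
\label{eq: Vdelta}
V_\delta(x,z)=\chi(H)\,\Gamma(x,u,Pz)+[1-\chi(H)]\,V_0(x,z)
\eeq
verifies $B-\beta$ on all of $\cB_{E_*-\delta}$. Proposition~\ref{prop: approx} in the appendix replaces $V_\delta$ by a polynomial of degree at most $\delta^{-\max\{1/4,\theta\}-\varepsilon/2}$ that verifies $B$. Choosing $\theta<1-B/\lambda+\varepsilon/2$ completes the proof.
\end{proof}

\section{The H\'enon--Heiles system}
\label{sec: HH}

Section~\ref{sec: HH jump} proves the jump \eqref{eq: jump}, and Section~\ref{sec: HH bounds} applies the results on auxiliary functions. With $q=(r\cos\vartheta,r\sin\vartheta)$, which is $(x_2,x_1)$ in the notation of~\cite{OG}, the potential is
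\[
U=\tfrac12|q|^2+q_1q_2^2-\tfrac13q_1^3=\tfrac12r^2-\tfrac13r^3\cos3\vartheta .
\]
For $E_*=1/6$, the well is an equilateral triangle whose vertices are the saddles and lie on the circle $r=1$. Thus $\cB_E=\{H\le E,~r\le1\}$, and the set studied in~\cite{OG} is $\cB_{1/7}$. The Hessian $D^2U$ has eigenvalues $1\pm2r$ with eigenvectors
\[
e_+=(\sin\tfrac\vartheta2,\cos\tfrac\vartheta2),\qquad e_-=(\cos\tfrac\vartheta2,-\sin\tfrac\vartheta2).
\]
In particular $\lambda=1$. The segment from $(1,0)$ to $(-\frac12,0)$ is an axis.

\subsection{The jump in the maximal LE}
\label{sec: HH jump}

By Proposition~\ref{prop: blocks} it suffices to bound the growth of vectors tangent to the energy surface, modulo the flow direction. We do so in a metric chosen so that the transverse oscillation at each saddle is a rigid rotation.

\begin{prop}
\label{prop: HH}
For the H\'enon--Heiles well, $\mo\le\sqrt{7/18}$. Consequently $\mu^*_E\le\sqrt{7/18}$ for all $0\le E<1/6$, whereas $\mu^*_{1/6}=1$.
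\end{prop}

\begin{proof}
Let $R=\sqrt{4-r^2}$ and $\gamma=(2+r)/R$, so that $1/\gamma=(2-r)/R$. Define
\[
G=\frac{3I+D^2U}{2R},\qquad \|y\|^2=y_q^\T Gy_q+y_p^\T G^{-1}y_p .
\]
The matrix $G$ is smooth for $r\le1$, with eigenvalues $\gamma^{\pm1}$ and eigenvectors $e_\pm$. Below, subscripts $\pm$ denote components along $e_\pm$, and estimates at $r=0$ follow by continuity.

Along a nonconstant trajectory in $\cB_*$, take a solution $y$ of the linearized equation with $\nabla H\cdot y=0$ that is not parallel to $f$. Let $\|y\|_\perp=\min_{c\in\R}\|y+cf\|$, which is uniformly comparable to $|\Pi_2y|$. We claim that
\beq
\label{eq: claim}
\ddt\log\|y\|_\perp\le\sqrt{7/18}.
\eeq
Given this, Proposition~\ref{prop: blocks} bounds $\mu(\nu)$ for every ergodic $\nu$ that is not a point mass. The only equilibrium outside $\cS$ is the origin, whose LEs vanish, so the proposition follows from \eqref{eq: mo bounds}.

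To prove \eqref{eq: claim} at a given time, subtract a constant multiple of $f$ from $y$ and rescale, so that $\|y\|=\|y\|_\perp=1$ at that time. Since $\|y\|_\perp\le\|y\|$ at all times, the two have the same derivative at the given time. With $a=G^{1/2}y_q$ and $b=G^{-1/2}y_p$, this derivative is
\beq
\label{eq: rate}
a^\T(G-G^{-1}D^2U)\,b+\tfrac12\big(a^\T Ka-b^\T Kb\big),\qquad K=G^{-1/2}\dot GG^{-1/2}.
\eeq
In the basis $(e_-,e_+)$,
\[
G-G^{-1}D^2U=\frac{2r}{R}\begin{bmatrix}1+r&0\\0&-(1-r)\end{bmatrix},\qquad
K=\begin{bmatrix}-2\dot r/R^2&r\dot\vartheta/R\\ r\dot\vartheta/R&2\dot r/R^2\end{bmatrix}.
\]
Because $R\le2$, the operator norm of $K$ is at most $2|p|/R^2$. Let $w=a+ib\in\mathbb C^2$ and $\psi=|w_-|^2=1-|w_+|^2$. Using $|a_\pm b_\pm|\le\frac12|w_\pm|^2$ in \eqref{eq: rate} gives
\beq
\label{eq: rate 2}
\ddt\log\|y\|_\perp\le\frac rR\,(1-r+2r\psi)+\frac{|p|}{R^2}.
\eeq
If $r\le\frac12$, then $\psi\le1$, $|p|^2\le\frac13$ and $R^2\ge\frac{15}4$ make the right-hand side less than $0.55$. This proves \eqref{eq: claim} in that case.

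Suppose now that $\frac12<r<1$. We use the energy constraint to bound $\psi$. Let $g=\nabla U$ and $F=G^{1/2}p-iG^{-1/2}g$. The real part of $w\cdot\overline F$ is the inner product of $y$ with $f$ in our metric, and its imaginary part is $\nabla H\cdot y$. Both vanish, so $\psi=|F_+|^2/|F|^2$. With $\sigma=\sin^2(3\vartheta/2)$, the components of $g$ satisfy
\beq
\label{eq: g}
g_-^2=r^2(1-r)^2(1-\sigma),\qquad g_+^2=r^2(1+r)^2\sigma .
\eeq
The inequality $H\le1/6$ reads $|p|^2\le\frac43r^3(\sigma_0-\sigma)$, where
\beq
\label{eq: sigma0}
\sigma_0=\frac{(1-r)^2(1+2r)}{4r^3},\qquad 1-\sigma_0=\frac{(1+r)^2(2r-1)}{4r^3}.
\eeq
In particular $\sigma\le\sigma_0<1$. Since $|F_-|^2\ge\gamma g_-^2$ and $|F_+|^2\le\gamma|p|^2+g_+^2/\gamma$,
\[
\frac{|F_+|^2}{|F_-|^2}\le\frac{\frac43r(\sigma_0-\sigma)+\frac{2-r}{2+r}(1+r)^2\sigma}{(1-r)^2(1-\sigma)} .
\]
The denominator decreases with $\sigma$. The numerator increases with $\sigma$ because
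\[
3(2-r)(1+r)^2-4r(2+r)=(1-r)(6+7r+3r^2)>0 .
\]
The ratio is therefore at most its value at $\sigma_0$, which is $(2+3r-2r^2)/(2r^2+3r-2)$. Hence $\psi\le(2+3r-2r^2)/(6r)$. We also have $|p|^2\le\frac43r^3\sigma_0\le(1-r)^2$ and $R^2\ge3$, so \eqref{eq: rate 2} becomes
\[
\ddt\log\|y\|_\perp\le\Theta+\frac{1-r}3,\qquad \Theta=\frac{r(5-2r^2)}{3R}.
\]
Finally,
\[
\frac13-\Theta^2=\frac49\,(1-r)^2(1+r)^2\,\frac{3-r^2}{4-r^2}\ge\frac23(1-r)^2 ,
\]
and the Cauchy--Schwarz inequality gives
\[
\Theta+\frac{1-r}{3}\le\Big[\Theta^2+\tfrac23(1-r)^2\Big]^{1/2}\Big[1+\tfrac16\Big]^{1/2}\le\sqrt{\frac7{18}} .
\]
This proves \eqref{eq: claim}, since $r=1$ occurs only at the saddles.
\end{proof}

\subsection{Polynomial bounds}
\label{sec: HH bounds}

To turn \eqref{eq: uniform} into an SOS program we need polynomial constraints that specify $\cY$, including the condition at the saddles. For $u=(u_q,u_p)$ let
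\[
g_1=\tfrac16-H,\qquad g_2=1-r^2,\qquad g_3(x,u)=u_p^\T(2I-D^2U)u_p-3r^2|u_q|^2 .
\]
Formulas \eqref{eq: g} and \eqref{eq: sigma0} give the identity
\[
g_3(x,f(x))=r^2(1-6H).
\]
Thus $g_3\ge0$ whenever $x\in\cB_*$ and $u$ is parallel to $f(x)\ne0$. At the origin $g_3\ge0$ for all $u$. At a saddle, the quadratic terms of the identity give $g_3(\bar x_j,A_jv)=-3Q_j(v)$, so $g_3\ge0$ is exactly the condition in \eqref{eq: X}. Hence $\cY$ is specified by $g_1,g_2,g_3\ge0$ and the vanishing of
\[
|u|^2-1,\qquad |z|^2-1,\qquad z\cdot u,\qquad z\cdot Ju,\qquad u_if_k-u_kf_i\quad(i<k),
\]
which we list as $h_1,\dots,h_{10}$. We add the redundant constraint $g_4=4-|x|^2-|u|^2-|z|^2\ge0$. Let $\Lambda_V$ denote the bracketed expression in \eqref{eq: uniform}, and let $\Sigma_{12}$ denote the SOS polynomials in $(x,u,z)$. The resulting program is
\beq
\label{eq: SOS}
\inf_{V,\sigma_i,\rho_j\in\R[x,u,z]}B\quad\text{s.t.}\quad
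B-\Lambda_V-\sum_{i=1}^4\sigma_ig_i-\sum_{j=1}^{10}\rho_jh_j\in\Sigma_{12},\quad \sigma_i\in\Sigma_{12}.
\eeq

\begin{prop}
\label{prop: HH bounds}
For the H\'enon--Heiles well the following hold.
\begin{enumerate}
\item If $5/8\le B<1$, then $d(B,\delta)=\delta^{-\max\{1/4,\,1-B\}+o(1)}$ as $\delta\to0$.
\item The limits \eqref{eq: transition} hold. In particular, $B_d(E)\to1$ as $E\uparrow1/6$ for each fixed $d$.
\item The infimum in \eqref{eq: SOS} is $\mo$. In particular, one SOS certificate of finite degree proves $\mu^*_E\le5/8$ for all $0\le E<1/6$.
\end{enumerate}
\end{prop}

\begin{proof}
The first part combines Propositions~\ref{prop: degree} and~\ref{prop: HH}.

For the second part, $\Phi=z_q^\T(I-D^2U)z_p\le r\le1$, so $V=0$ verifies $B=1$. If $k<1/4$, part~1 of Proposition~\ref{prop: degree} rules out each $B<1$ once $\delta$ is small. If $1/4<k\le3/8$, it rules out each $B<1-k$, while part~2 verifies each $B\in(1-k,1)$.

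For the third part, feasibility in \eqref{eq: SOS} implies $\Lambda_V\le B$ on $\cY$, so $B\ge\mo$ by \eqref{eq: uniform}. If $B>\mo$, then \eqref{eq: uniform} gives $V$ with $B-\Lambda_V>0$ on $\cY$. By Putinar's theorem~\cite{Putinar}, every polynomial that is strictly positive on a set whose constraints include a ball has a representation of the form required in \eqref{eq: SOS}.
\end{proof}

\section{Conclusions}
\label{sec: con}

Trajectories below the escape energy can linger near a saddle of index one without inheriting its instability. The saddle stretches and contracts the flow direction and the direction across energy surfaces, and neither contributes to the LEs of a nonstationary ergodic measure. In the H\'enon--Heiles well this makes the maximal LE jump by more than $3/8$. An auxiliary function of $(x,z)$ must nonetheless compensate for the transient stretching. For wells with an axis and for $\mo<B<\lambda$, we have found the exact power of the energy gap that this costs in degree. Removing the two directions, as in \eqref{eq: uniform}, removes this growth of the degree at the price of $n$ more variables.

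Several questions remain. We do not expect $\sqrt{7/18}$ to be the value of $\mo$ for the H\'enon--Heiles system. The program \eqref{eq: SOS} converges to that value, but we have not solved it numerically. We also have not shown that $\mo$, which includes measures on the critical energy surface, equals the limit of $\mu_E^*$ from below. The upper estimate in Proposition~\ref{prop: degree} concerns the degree of $V$ only, and the SOS multipliers certifying \eqref{eq: aux} might need higher degree. Finally, our lower estimate uses orbits that return promptly to the saddle, and we do not know whether it holds in wells without an axis.

\appendix

\section*{Appendix}

Here we approximate the function $V_\delta$ of Section~\ref{sec: upper}, using the notation of that section. Near a saddle this function varies on the length scale $\delta^{1/2}$, so direct approximation would cost at least degree $\delta^{-1/2}$. The well occupies only a one-sided cone there, however, and passing to square roots of polynomials that are positive on the cone enlarges the scale to $\delta^{1/4}$.

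We use Jackson's theorem in the following form~\cite{BBL}. If $\mathcal F$ is smooth and supported in a fixed cube, then for all integers $k,d\ge1$ there is a polynomial of degree at most $d$ whose $C^1$ distance from $\mathcal F$ on that cube is at most $C_k\,d^{1-k}\|\mathcal F\|_{C^k}$.

\begin{prop}
\label{prop: approx}
Let $D=\delta^{-\max\{1/4,\theta\}}$ and $\varepsilon>0$. For all small $\delta$ there is a polynomial $V(x,z)$ of degree at most $D\delta^{-\varepsilon}$ such that $|\dot V-\dot V_\delta|\le\beta$ along all trajectories in $\cB_{E_*-\delta}\times\Sn$.
\end{prop}

\begin{proof}
For $x\in\cB_*$ define $a(x)\in\R^{2n}$ by $a_i^\pm=\sqrt{s\pm f_i}$, which is real by \eqref{eq: s}. Then $s$ and $f$ are recovered from $a$ by the quadratic maps
\[
\tilde s(a)=\frac{|a|^2}{2n},\qquad \tilde f_i(a)=\frac{(a_i^+)^2-(a_i^-)^2}2 .
\]
Regard $u$, $W$ and $P$ as functions of an independent variable $a$ by substituting $\tilde f$ for $f$ in their definitions. Let $\chi_1$ be smooth, equal to $0$ below $\frac12$, and equal to $1$ above $1$. Let $\chi_0(x,z,a)$ be a fixed smooth function with compact support in $\{z\neq0\}$ that is even in each coordinate of $a$ and equals $1$ at all points $(x,z,a(x))$ with $(x,z)\in\cB_*\times\Sn$. Define
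\[
\mathcal F(x,z,a)=\chi_0\left\{\chi(H)\,\chi_1\Big(\frac{\tilde s}{\rho}\Big)\,\chi_1\Big(\frac{|\tilde f|}{c_1\tilde s}\Big)\,\Gamma(x,u,Pz)+[1-\chi(H)]\,V_0\right\},
\]
where the first term is zero wherever a cutoff vanishes. This function is smooth and is even in each coordinate of $a$. By \eqref{eq: s} and \eqref{eq: Vdelta}, $\mathcal F(x,z,a(x))=V_\delta(x,z)$ on $\cB_{E_*-\delta}\times\Sn$.

On the support of the first term, $c\sqrt\rho\le|a|\le C$ and $|\tilde f|$ is comparable to $|a|^2$. Hence $W$ is comparable to $(|a|^2/\rho)^\theta$, and $W\ge c$. By homogeneity in $a$, derivatives of order $k$ of $u$ and of the cutoffs are at most $C_k|a|^{-k}$, and those of $Pz$ are at most $C_kW|a|^{-k}$. Moreover $c/W\le|Pz|\le CW$, so $|\Gamma|\le CL$. By \eqref{eq: Gamma}, a derivative of $\Gamma$ of positive order that involves $j$ differentiations in $w$ is $O(|w|^{-j})$, which is $O(W^j)$ at $w=Pz$. In the chain rule, each differentiation in $w$ thus contributes a factor $W$ from $\Gamma$ and a factor $W$ from $Pz$. Derivatives of order $k$ of the first term are therefore at most $C_kL\,(W^2/|a|)^k$, and
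\[
\frac{W^2}{|a|}\le C\rho^{-2\theta}|a|^{4\theta-1}\le C\max\{\rho^{-2\theta},\rho^{-1/2}\}\le CD .
\]
The second term does not depend on $\delta$, so $\|\mathcal F\|_{C^k}\le C_kLD^k$.

Apply Jackson's theorem on a cube centered at the origin, with $d=\lceil D^{1+\varepsilon}\rceil$ and a fixed $k>1+1/\varepsilon$. The $C^1$ error is at most $C_kLD^{1+\varepsilon-\varepsilon k}$, which tends to zero with $\delta$. Averaging the approximant over sign changes of the coordinates of $a$ does not increase the error, and it gives a polynomial in $x$, $z$ and the squares $(a_i^\pm)^2$. Substituting $s\pm f_i$ for these squares yields a polynomial $V(x,z)$. Its degree is at most $Cd$, which is at most $D\delta^{-\varepsilon}$ for small $\delta$ because $\theta<1$.

Along trajectories in $\cB_{E_*-\delta}\times\Sn$, the velocities $\dot x$ and $\dot z$ are bounded uniformly in $\delta$. So is $\dot a$, since \eqref{eq: s} gives $|\dot a_i^\pm|\le C|f|/\sqrt s\le C$. Thus $|\dot V-\dot V_\delta|$ is at most a constant times the $C^1$ error, and this is less than $\beta$ for small $\delta$.
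\end{proof}

\begin{thebibliography}{99}

\bibitem{BBL} T. Bagby, L. Bos, and N. Levenberg. Multivariate simultaneous approximation. \emph{Constr. Approx.}, 18:569--577, 2002.

\bibitem{BF} A. V. Bolsinov and A. T. Fomenko. \emph{Integrable Hamiltonian Systems: Geometry, Topology, Classification}. Chapman \& Hall/CRC, 2004.

\bibitem{BdL} C. Bonatti and A. da Luz. Star flows and multisingular hyperbolicity. \emph{J. Eur. Math. Soc.}, 23:2649--2705, 2021.

\bibitem{BE} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{BCS} J. Buzzi, S. Crovisier, and O. Sarig. Continuity properties of Lyapunov exponents for surface diffeomorphisms. \emph{Invent. Math.}, 230:767--849, 2022.

\bibitem{CPR} R. C. Churchill, G. Pecelli, and D. L. Rod. Stability transitions for periodic orbits in Hamiltonian systems. \emph{Arch. Ration. Mech. Anal.}, 73:313--347, 1980.

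\bibitem{Das} S. Das. Geometry- and inertia-limited chaotic growth in classical many-body systems. arXiv:2602.21149, 2026.

\bibitem{FMB} S. N. Fedotkin, A. G. Magner, and M. Brack. Analytic approach to bifurcation cascades in a class of generalized H\'enon--Heiles potentials. arXiv:0804.0118, 2008.

\bibitem{FK} H. Furstenberg and Y. Kifer. Random matrix products and measures on projective spaces. \emph{Israel J. Math.}, 46:12--32, 1983.

\bibitem{GRS} C. Grotta-Ragazzo and P. A. S. Salom\~ao. The Conley--Zehnder index and the saddle-center equilibrium. \emph{J. Differential Equations}, 220:259--278, 2006.

\bibitem{HH} M. H\'enon and C. Heiles. The applicability of the third integral of motion: some numerical experiments. \emph{Astron. J.}, 69:73--79, 1964.

\bibitem{Jenkinson} O. Jenkinson. Ergodic optimization in dynamical systems. \emph{Ergodic Theory Dynam. Systems}, 39:2593--2618, 2019.

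\bibitem{Lerman} L. M. Lerman. Hamiltonian systems with loops of a separatrix of a saddle-center. \emph{Selecta Math. Soviet.}, 10:297--306, 1991.

\bibitem{LGW} M. Li, S. Gan, and L. Wen. Robustly transitive singular sets via approach of an extended linear Poincar\'e flow. \emph{Discrete Contin. Dyn. Syst.}, 13:239--269, 2005.

\bibitem{MHO} A. Mielke, P. Holmes, and O. O'Reilly. Cascades of homoclinic orbits to, and chaos near, a Hamiltonian saddle-center. \emph{J. Dynam. Differential Equations}, 4:95--126, 1992.

\bibitem{OG} H. Oeri and D. Goluskin. Convex computation of maximal Lyapunov exponents. \emph{Nonlinearity}, 36:5378--5400, 2023. arXiv:2212.07565.

\bibitem{PG} J. P. Parker and D. Goluskin. Computation of attractor dimension and maximal sums of Lyapunov exponents using polynomial optimization. arXiv:2510.14870, 2025.

\bibitem{Putinar} M. Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.}, 42:969--984, 1993.

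\bibitem{SM} I. I. Shevchenko and A. V. Mel'nikov. Lyapunov exponents in the H\'enon--Heiles problem. \emph{JETP Lett.}, 77:642--646, 2003.

\bibitem{Stengle} G. Stengle. Complexity estimates for the Schm\"udgen Positivstellensatz. \emph{J. Complexity}, 12:167--174, 1996.

\bibitem{TGD} I. Tobasco, D. Goluskin, and C. R. Doering. Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems. \emph{Phys. Lett. A}, 382:382--386, 2018.

\bibitem{ZZG} Y. Zhao, T. Zhao, and T. Gan. Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity. arXiv:2612.03890, 2026.

\end{thebibliography}

\end{document}
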